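# How Much Harder or Easier Can Additional Objectives Make a Problem?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Brockhoff et al. proved that one additional objective can accelerate or slow down the algorithm Global SEMO on a plateau function. We show that, within a wide range, the runtime can depend on the chosen objectives in an arbitrary way. Let $n$ be large and $k\le\gamma n$, where $\gamma>0$ is a small constant. Assign to every non-empty subset of $k$ objectives a number between $n(k+\log n)$ and $2^{\gamma n}$. We construct objectives on $\{0,1\}^n$ such that, on every subset, the expected runtime of Global SEMO with standard bit mutation equals the assigned number up to a constant factor. The objectives share a unique optimum, and no two solutions are incomparable. The black-box complexities of the subsets can be prescribed simultaneously in the same range, subject only to two necessary conditions. In particular, two objectives that are each exponentially hard for every black-box algorithm can be optimized together in expected time $\Theta(n\log n)$.

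**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Theory, Algorithms

**Keywords:** Multi-objective optimization, runtime analysis, black-box complexity

## 1. MOTIVATION

Whoever models an optimization problem has to decide which criteria to include. This choice matters for an evolutionary algorithm even when it has no influence on the optimal solution. One would therefore like to infer the effort needed for one set of objectives from the effort needed for its subsets or supersets.

Several results indicate that more objectives are an obstacle. Plateaus can become harder in the multi-objective setting [8], and NSGA-II is inefficient on simple many-objective benchmarks [20]. Runtime guarantees for Global SEMO typically grow with the number of incomparable solutions [17, 19].

Other results point in the opposite direction. Knowles et al. [14] used multi-objective formulations to remove local optima. Such formulations provably help with minimum spanning trees [15], and on some covering instances they turn an exponential runtime into a polynomial one [7]. Decomposing an objective can have either effect [10]. In a different model, Xue et al. [18] recently gave bandit instances in which several objectives reduce the sample complexity by a factor up to their number.

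The work closest to ours is that of Brockhoff et al. [1, 2]. In [1], they consider a plateau function with expected runtime $\Theta(n^3)$. One added objective reduces the runtime to $O(n^2\log n)$, and another makes it exponential. They also combine two functions with runtime $\Theta(n^3)$ into a problem with runtime $O(n^2\log n)$. For an asymmetric mutation operator, the corresponding gain is superpolynomial. These results concern particular algorithms and particular combinations of objectives. To our knowledge, it has remained unknown which patterns of runtimes can occur among the subsets of a set of objectives.

We answer this question for large $n$, up to $\gamma n$ objectives, and runtimes between $n(k+\log n)$ and $2^{\gamma n}$. We prove that

(i) every assignment of such runtimes to the non-empty subsets of $k$ objectives is realized, up to constant factors, by Global SEMO on a suitably constructed problem;

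(ii) the black-box complexities can be prescribed at the same time and in the same range, provided that they do not exceed the runtimes and do not grow when objectives are added.

Both provisos in (ii) are necessary. The number of objectives is optimal up to a constant factor, and so is the lower end of the range when $k=O(\log n)$. A second construction gives two objectives that Global SEMO optimizes together in polynomial time, although for either one alone no algorithm is asymptotically better than blind enumeration.

Sec. 2 introduces the notions and the main idea. Sec. 3 defines the algorithms and derives the necessary conditions. The main theorem is proved in Sec. 4, and the second construction follows in Sec. 5. Sec. 6 concludes.

## 2. ADDING OBJECTIVES: NOTIONS AND MAIN IDEA

We maximize $f=(f_1,\dots,f_k)\colon\{0,1\}^n\to\mathbb R^k$. Let $[k]=\{1,\dots,k\}$ and $[0]=\emptyset$. The letters $S,S'$ always denote non-empty subsets of $[k]$, and $f_S=(f_i)_{i\in S}$. We write $H$ for the Hamming distance, $|x|_1$ for the number of ones, and $\log$ for the binary logarithm.

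A point $x$ *weakly dominates* $x'$ with respect to $S$ if $f_i(x)\ge f_i(x')$ for all $i\in S$. It *dominates* $x'$ if, in addition, one inequality is strict. We single out two properties.

- The problem $f$ is *aligned* if all $f_i$ have the same unique maximizer $x^*$. Every $f_S$ then has the Pareto set $\{x^*\}$, so the task is the same for all $S$.
- The problem $f$ is *trade-off free* if there are no $x,x',i,j$ with $f_i(x)>f_i(x')$ and $f_j(x)<f_j(x')$.

As explained in [1], a new objective can make comparable solutions incomparable, or it can break a tie. In a trade-off free problem only the second effect is available. We show that it suffices.

Consider a region in which $f_i$ has a slope and all other objectives are constant. If $i\in S$, the algorithm follows the slope. Otherwise it performs a random walk, which drifts towards a different exit. The region thus tests whether $i\in S$. A decision tree of such regions leads the algorithm to a leaf that identifies $S$, and at this leaf we impose the desired waiting time.

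Several ingredients have predecessors. Trees of plateaus appear in the Terraced Labyrinth functions of Crutchfield and van Nimwegen [3]. Long paths [16] prevent shortcuts by keeping their parts far apart, and we use random codes for this purpose. The idea that only designated subsets should be able to recover hidden information comes from secret sharing [13].

## 3. ALGORITHMS

We analyze the same algorithm as [1], with standard bit mutation; see also [9].

ALGORITHM 1. *Global SEMO*

1. *Draw $x\in\{0,1\}^n$ uniformly and set $P:=\{x\}$.*
2. *Repeat:*
   - *Draw a parent uniformly from $P$ and obtain $x'$ by flipping its bits independently with probability $1/n$.*
   - *Unless a member of $P$ dominates $x'$, remove all members weakly dominated by $x'$ and insert $x'$.*

For aligned $f$, let $T(f_S)$ be the number of points sampled on $f_S$ up to and including $x^*$. If $f$ is trade-off free, then $P$ always consists of one point. An offspring replaces it exactly if no objective in $S$ decreases. The algorithm then coincides with the (1+1) EA on any positively weighted sum of these objectives.

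A *black-box algorithm* [6] knows $S$ and a class $\mathcal C$ of aligned problems. It queries $f_S$ adaptively, may use randomness and unlimited computation, and pays one unit per query until it queries $x^*$. The *black-box complexity* $\mathrm{BB}_S(\mathcal C)$ is the infimum, over all such algorithms, of the largest expected cost on a member of $\mathcal C$.

We first collect some elementary limits.

THEOREM 1.

*(a) Every class $\mathcal C$ of aligned problems satisfies $\mathrm{BB}_S(\mathcal C)\le\sup_{f\in\mathcal C}\mathrm E[T(f_S)]$, and $\mathrm{BB}_{S'}(\mathcal C)\le \mathrm{BB}_S(\mathcal C)\le2^n$ for $S\subseteq S'$.*

*(b) Every aligned problem satisfies $\mathrm E[T(f_S)]=\Omega(n\log n)$.*

*(c) Fix $t$. If every family of non-empty subsets of $[k]$ equals $\{S:\mathrm E[T(f_S)]\le t\}$ for some aligned $f$, then $k\le n+2\log n+O(1)$.*

**Proof.** (a) A black-box algorithm may run Global SEMO, ignore objectives, or enumerate the search space.

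(b) We use the standard argument from [5]. Consider the first $\lfloor (n-1)(\ln n)/2\rfloor$ mutations. Independently for each position, with probability at least $1/(2\sqrt n)$ the initial bit differs from that of $x^*$ and none of these mutations flips it. With probability $1-o(1)$ such a position exists, and then $x^*$ has not been sampled.

(c) Global SEMO depends on an objective only through the induced weak ordering of the search space. There are at most $2^{n2^n}$ such orderings and $2^{2^k-1}$ families. Hence $2^k-1\le kn2^n$, which gives the claim. □

We use two standard tools. By Hoeffding's inequality [12], a sum $X$ of $m$ independent $\{0,1\}$-variables satisfies $\Pr[X\le \mathrm E[X]-\delta m]\le e^{-2\delta^2m}$ for $\delta>0$. By additive drift [11], if a bounded process $X_t\ge0$ decreases in conditional expectation by at least $\delta>0$ in every step before a stopping time $\theta$, then $\mathrm E[\theta]\le X_0/\delta$.

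## 4. ADDING OBJECTIVES TO A TREE OF PLATEAUS

Let $\gamma=1/5000$. All constants hidden in asymptotic notation are absolute. Our main result is the following.

THEOREM 2. *Let $n$ be sufficiently large and $1\le k\le\gamma n$. Let numbers $\beta(S)$ and $\tau(S)$ be given for all non-empty $S\subseteq[k]$ such that*

$$n(k+\log n)\le\beta(S)\le\tau(S)\le2^{\gamma n},\qquad \beta(S')\le\beta(S)\ \text{ for }S\subseteq S'.$$

*Then there are a class $\mathcal C$ of aligned, trade-off free problems with non-negative integer values of size $O(kn)$, and a distribution $\mu$ on $\mathcal C$, such that the following holds for all $S$ and all integers $t\ge1$.*

*(a) For every $f\in\mathcal C$, we have $\mathrm E[T(f_S)]=\Theta(\tau(S))$ and $\Pr[T(f_S)\le t]\le4t/\tau(S)$.*

*(b) We have $\mathrm{BB}_S(\mathcal C)=\Theta(\beta(S))$. If $f$ is drawn from $\mu$, every black-box algorithm finds $x^*$ within $t$ queries to $f_S$ with probability at most $6t/\beta(S)$.*

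The choice $\beta\equiv n(k+\log n)$ is always admissible, so $\tau$ is unrestricted within its range. We construct the class and prove four lemmas before turning to the theorem.

**The blocks.** Put $m=\lfloor n/20\rfloor$ and $s=\lfloor m/200\rfloor$, so that $\gamma n\le s$ and $e^{-m/50}\le2^{-5s}$. Let

$$a(S)=\lceil\log\tau(S)\rceil,\qquad b(S)=\lceil\log\beta(S)\rceil.$$

Then $b(S)\le a(S)\le s$. Split a search point into

- four blocks $R_0,R_1,R_2,K$ of length $m$,
- a block $Z$ of length $s$, and
- a block $D$ of length $\ell=n-4m-s\ge15m$.

Indices of $R$ are read modulo 3. We call $D$ *low* if $|D|_1\le m$ and *high* if $|D|_1\ge3m$.

Fix a linear map $h\colon\mathbb F_2^m\to\mathbb F_2^s$ such that every non-trivial linear combination of the rows of its matrix has at least $m/4$ ones. A random matrix violates this condition with probability at most $2^se^{-m/8}<1$, so $h$ exists. Its rows are linearly independent, so it is surjective.

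An instance contains two strings $y,z\in\{0,1\}^s$. We say that $K$ is *$j$-matching* if $h(K)$ and $y$ agree in their first $j$ bits.

**The tree.** The nodes are the pairs $(d,L)$ with depth $0\le d\le4k+2$ and label $L\subseteq[\lfloor(d+1)/4\rfloor]$. For $d\ge1$, the parent of $v=(d,L)$ is $\pi(v)=(d-1,L\cap[\lfloor d/4\rfloor])$. There are $N\le(4k+3)2^k\le4^s$ nodes.

For $i\in[k]$, a node $v=(4i-2,L)$ is a *test node for $i$*. Its children are $v^+=(4i-1,L\cup\{i\})$ and $v^-=(4i-1,L)$. The nodes of depth $4k+2$ are the leaves. Every other node $v$ has a single child $v'$.

An instance assigns a codeword $c_v\in\{0,1\}^m$ to every node except the root. The codewords must be *separated*, which means that their pairwise distances are at least $2m/5$. Independent uniform codewords fail to be separated with probability at most $N^2e^{-m/50}\le1/2$. The class $\mathcal C$ consists of the problems defined below for all choices of $y$, $z$ and separated codewords. The distribution $\mu$ makes this choice uniformly.

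Let $B_v$ be the Hamming ball of radius $m/10$ around $c_v$, and let

$$U=\{w\in\{0,1\}^m: H(w,c_v)\ge3m/10\text{ for all codewords }c_v\}.$$

Give the root a formal parent $\bot$ of depth $-1$, and set $B_{\mathrm{root}}=B_\bot=U$. If $u\neq v$ and $v$ has a codeword, then

$$H(w,c_v)\ge3m/10\quad\text{for all }w\in B_u. \tag{1}$$

In particular, $B_u$ and $B_v$ have distance at least $m/5$. By Hoeffding's inequality, a uniform string $w$ satisfies

$$\Pr[w\notin U]\le Ne^{-2m/25}\le2^{-5s}. \tag{2}$$

The same bound holds for fixed $w$ and independent uniform codewords.

A search point is *at* the node $v$ of depth $d\ge0$ if $R_d\in B_v$ and $R_{d-1}\in B_{\pi(v)}$. These two blocks store the position in the tree, while $R_{d+1}$ is free to receive the next codeword.

LEMMA 1. *If $x$ is at $v$, $x'$ is at $u$, and $H(x,x')\le m/10$, then $u$ is $v$, its parent, or one of its children.*

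**Proof.** Each of $u,v$ constrains two of the three $R$-blocks, so both constrain some $R_j$. This block lies in $B_{\bar v}$ for $x$ and in $B_{\bar u}$ for $x'$, where $\bar v\in\{v,\pi(v)\}$ and $\bar u\in\{u,\pi(u)\}$ have depths congruent to $j$. The depths of the root and $\bot$ are not congruent, so (1) forces $\bar u=\bar v$.

It remains to exclude distinct siblings. They would constrain the same block $R_d$ to the balls $B_u$ and $B_v$, which also contradicts (1). □

**The objectives.** The following table defines subsets of the search space, called *rooms*, each with a rank and a penalty. Here $v=(d,L)$. The first five rows define the *main room* of $v$.

| Room | Conditions | Rank | Penalty |
|---|---|---|---|
| reset node, $d=4i$, $0\le i\le k$ | at $v$ | $2d+1$ | $H(R_{d+1},c_{v'})+\lvert D\rvert_1$ |
| buffer node, $d=4i+1$, $0\le i\le k$ | at $v$, $D$ low | $2d+1$ | $H(R_{d+1},c_{v'})$ |
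| test node, $d=4i-2$, $i\in[k]$ | at $v$ | $2d+1$ | $H(R_{d+1},c_{v^+})+\lvert D\rvert_1$ |
| answer node, $d=4i-1$, $i\in[k]$ | at $v$; $D$ low if $i\in L$, high if $i\notin L$ | $2d+1$ | $H(R_{d+1},c_{v'})$ |
| leaf, $d=4k+2$ | at $v$, $D$ low | $2d+1$ | $0$ |
| bypass of a test node | at $v$, $D$ high | $2d+2$ | $H(R_{d+1},c_{v^-})$ |
| exit of a leaf with $L\ne\emptyset$ | at $v$; either $D$ low and $K$ is $a(L)$-matching, or $D$ high and $K$ is $b(L)$-matching | $8k+6$ | $H(Z,z)$ |
| goal | $Z=z$ | $8k+7$ | number of ones outside $Z$ |

By Lemma 1, rooms of equal rank are disjoint. A point $x$ *occupies* the room of highest rank that contains it. Let $\rho(x)$ and $\sigma(x)$ be its rank and penalty there. Both are $0$ if no room contains $x$.

The penalty in the main room of a test node for $i$ is *visible* to objective $i$ only. All other penalties are visible to all objectives. Define

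$$f_i(x)=\begin{cases}(n+1)\rho(x)-\sigma(x)&\text{if the penalty is visible to }i,\\ (n+1)\rho(x)&\text{otherwise.}\end{cases}$$

Since $0\le\sigma\le n$, all objectives strictly prefer a higher rank. Within one rank, each objective is either constant or a constant minus $\sigma$. Hence $f$ is trade-off free. It is also aligned: $x^*$ has $Z=z$ and zeros elsewhere.

**The core process.** Fix an instance and a set $S$. The *core process* is the run of Global SEMO on the objectives in $S$ after the exits and the goal have been deleted from the table. Its acceptance decisions depend only on $R_0,R_1,R_2,D$.

We couple it with the real run by using the same initial point and the same bit flips. The two runs sample the same points up to and including the first time $T_1$ at which a sampled point lies in an exit or in the goal. From then on, the real run has rank at least $8k+6$.

LEMMA 2. *Suppose that either run is at a rank whose penalty is visible to an objective in $S$. The expected time until the rank rises or $\sigma\le j$ is $O(n)$ for $j=m/10$, and $O(n\log n)$ for $j=0$.*

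**Proof.** The penalty cannot grow while the rank stays the same. Every penalty counts wrong bits, and correcting one of them preserves the conditions of the room. A step therefore lowers $\sigma$ or raises the rank with probability at least $\sigma/(en)$. The expected time is at most $en\sum_{j<i\le n}1/i$. □

The potential in the next proof is the Fourier formula for hitting times of random walks on $\mathbb F_2^r$; see [4, Thm. 3.1]. We verify it directly.

LEMMA 3. *In the core process, the blocks $K$ and $Z$ of every sampled point are uniformly distributed. From any current point, the expected time until the current point has $Z=z$ is at most $8n2^s$. For $1\le r\le s$, the expected time until its block $K$ is $r$-matching is $O(2^r)$.*

**Proof.** The acceptance decisions are independent of the initial values of $K,Z$ and of the flips in these blocks. This gives the first claim.

Let $\xi\in\mathbb F_2^r$ be either $Z+z$, with $r=s$, or the first $r$ bits of $h(K)+y$. For $w\ne0$ put $\chi_w(\xi)=(-1)^{w\cdot\xi}$, and let $\omega_w$ be the number of search point bits on which $w\cdot\xi$ depends. If mutation turns $\xi$ into $\xi'$, then $\mathrm E[\chi_w(\xi')]=\lambda_w\chi_w(\xi)$ with $\lambda_w=(1-2/n)^{\omega_w}$. The function

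$$g(\xi)=\sum_{w\ne0}\frac{1-\chi_w(\xi)}{1-\lambda_w}$$

is non-negative. For $\xi\ne0$ it satisfies

$$g(\xi)-\mathrm E[g(\xi')]=-\sum_{w\ne0}\chi_w(\xi)=1.$$

Acceptance is independent of $\xi'$ and has probability at least $(1-1/n)^n\ge1/4$. By additive drift, the expected time until $\xi=0$ is at most $4\max g\le 8\cdot2^r/\min_w(1-\lambda_w)$.

For $Z$ we have $1-\lambda_w\ge2/n$. For $K$ we have $\omega_w\ge m/4$, and hence $1-\lambda_w=\Omega(1)$. □

Call a mutation *large* if it flips at least $q=\lfloor m/10\rfloor+1$ bits. This has probability

$$p\le\binom nq n^{-q}\le 1/q!\le2^{-5s}.$$

The core process *fails* when one of the following happens:

- (F1) an $R$-block of the initial point lies outside $U$;
- (F2) a mutation is large;
- (F3) it moves from the main room of a test node $v$ for some $i\notin S$ to the main room of $v^+$.

Let $v_S=(4k+2,S)$. Let $\theta$ be the first time at which the core process fails or its current point occupies the main room of $v_S$.

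LEMMA 4. *We have $\mathrm E[\theta]=O(kn)$, and the probability of a failure by time $\theta$ is at most $2^{-4s}$. As long as no failure occurs, the process remains in the main room of $v_S$ after time $\theta$, and every sampled point that lies in an exit has an $a(S)$-matching block $K$.*

**Proof.** Without (F1), the initial point is at the root and at no other node. We show that, until it fails, the process follows the path from the root to $v_S$.

Consider a stay in a room of a non-leaf node $v$ on this path, and let $d$ be the depth of $v$. The rooms of $\pi(v)$ have lower rank. By Lemma 1, the stay can end only with a failure, a move to the bypass of $v$, or a move to a room of a child of $v$.

*Case 1: $v$ is a reset, buffer or answer node.* A point of this room with $\sigma\le m/10$ lies in the main room of $v'$. Indeed, it has $R_{d+1}\in B_{v'}$. If $v'$ requires $D$ to be low, then either $v$ is a reset node and $|D|_1\le\sigma$, or $v$ is a buffer node and $D$ is low already. By Lemma 2, the stay lasts $O(n)$ expected steps.

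A test node $v$ of depth $d$ is entered from its parent, a buffer node. Before this step, $D$ is low and $R_{d+1}=R_{d-2}\in B_{\pi(\pi(v))}$. By (1), the point at which $v$ is entered satisfies

$$|D|_1\le11m/10\qquad\text{and}\qquad H(R_{d+1},c_{v^+})\ge m/5. \tag{3}$$

In particular, it occupies the main room of $v$ and not the bypass.

*Case 2: the main room of a test node for $i\in S$.* By (3), the penalty starts at no more than $21m/10$, and it does not grow during the stay. Without (F2), all offspring have $|D|_1\le22m/10<3m$. Thus neither the bypass nor the room of $v^-$ is entered. A point of the room with $\sigma\le m/10$ lies in the room of $v^+$. By Lemma 2, the process fails or moves there within $O(n)$ expected steps.

*Case 3: the main room of a test node for $i\notin S$.* Here $f_S$ is constant. Consider the walk that starts at the entry point, uses the same bit flips, and accepts an offspring exactly if it is at $v$. Let $\theta'$ be the number of steps until its current block $D$ is high. The core process agrees with this walk until the stay ends, which happens after at most $\theta'$ steps.

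Acceptance in the walk has probability at least $1/4$ and is independent of the flips in $D$. While $D$ is not high, $\ell-|D|_1$ therefore decreases in expectation by at least $(\ell-6m)/(4n)$ per step. Hence

$$\mathrm E[\theta']\le 4n\ell/(\ell-6m)\le8n.$$

To bound (F3), condition on all flips outside $R_{d+1}$. This fixes $\theta'$ and all acceptance decisions of the walk. In each offspring, $R_{d+1}$ then arises from its entry value by a fixed number of independent mutations. Its bits have thus been flipped independently with a common probability $\eta\le1/2$.

If $\Delta\ge m/5$ is the entry distance in (3), the expected distance of this block from $c_{v^+}$ is $(1-2\eta)\Delta+\eta m\ge m/5$. By Hoeffding's inequality, the block lies in $B_{v^+}$ with probability at most $e^{-m/50}$. Summing over the $\theta'$ offspring and averaging, (F3) occurs in this stay with probability at most $8n2^{-5s}$. Without a failure, the process moves to the bypass or to the room of $v^-$.

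*Case 4: the bypass of a test node for $i\notin S$.* Since $D$ is high, only a large mutation can make it low. Thus the room of $v^+$ is not entered without a failure. A point of the bypass with $\sigma\le m/10$ lies in the room of $v^-$. By Lemma 2, the stay lasts $O(n)$ expected steps.

There are at most $5k+2$ stays before $v_S$ is reached, so $\mathrm E[\theta]=O(kn)$. Using (2) for (F1), the probability of a failure by time $\theta$ is at most

$$3\cdot2^{-5s}+p\,\mathrm E[\theta]+8kn2^{-5s}\le2^{-4s}.$$

The main rooms of the leaves have the highest rank in the core process. By Lemma 1, only a large mutation can lead from one of them to another.

Finally, without a failure, a sampled point at a leaf must be an offspring of a point in the main room of $v_S$ or of $\pi(v_S)$. The leaf is then $v_S$. Both rooms require $D$ to be low, so the offspring does not have a high block $D$. If it lies in the exit, its block $K$ is $a(S)$-matching. □

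**Proof of Theorem 2.** *Upper bound in (a).* Applying Lemma 2 to the ranks $8k+6$ and $8k+7$ shows that the real run needs $O(n\log n)$ expected steps after $T_1$.

Let $\theta^*$ be the first time at which the core process fails, or occupies the main room of $v_S$ with an $a(S)$-matching block $K$. Lemmas 3 and 4 give $\mathrm E[\theta^*]=O(kn+2^{a(S)})$. The probability of a failure by time $\theta^*$ is at most

$$2^{-4s}+p\cdot O(2^{a(S)})=O(2^{-4s}).$$

Without a failure, the point at time $\theta^*$ lies in an exit, so $T_1\le\theta^*$. After a failure, Lemma 3 shows that the core process reaches $Z=z$ within $8n2^s$ further expected steps, wherever it is. Altogether,

$$\mathrm E[T(f_S)]=O\bigl(kn+2^{a(S)}+2^{-4s}\,n2^s+n\log n\bigr)=O(\tau(S)).$$

*Lower bound in (a).* If $T(f_S)\le t$, then $T_1\le t$. By Lemma 4, the first $t$ samples of the core process then include a failure, a point with $Z=z$, or a point with an $a(S)$-matching block $K$. Lemmas 3 and 4 and the surjectivity of $h$ yield

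$$\Pr[T(f_S)\le t]\le2^{-4s}+tp+t2^{-s}+t2^{-a(S)}\le4t/\tau(S).$$

Taking $t=\lfloor\tau(S)/8\rfloor$ gives $\mathrm E[T(f_S)]\ge\tau(S)/16$.

*Lower bound in (b).* By fixing its random bits, we may assume that the algorithm is deterministic. Draw $y$, $z$ and all codewords independently and uniformly, for the moment without requiring separation.

Call a node $(d,L)$ *hidden* if $L\not\subseteq S$. The other nodes form a subtree containing the root. Define $\tilde f$ like $f_S$, but delete the exits, the goal and all hidden nodes, and omit the hidden codewords from the definition of $U$. If the remaining codewords are not separated, set $\tilde f=0$.

The only remaining penalties that mention a hidden codeword belong to main rooms of test nodes for some $i\notin S$. These penalties are invisible to the objectives in $S$. Hence $\tilde f$, and with it the first $t$ queries made on $\tilde f$, are independent of $y$, $z$ and the hidden codewords.

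Call a point *revealing* if

- one of its $R$-blocks has distance less than $3m/10$ from a hidden codeword, or
- its block $K$ is $b(S)$-matching, or
- it has $Z=z$.

The probability that one of these $t$ queries is revealing is at most

$$t\bigl(3\cdot2^{-5s}+2^{-b(S)}+2^{-s}\bigr)\le3t/\beta(S).$$

Suppose that all codewords are separated and $x$ is not revealing. Then $x$ is at no hidden node, and both versions of $U$ classify its $R$-blocks alike. It does not lie in the goal. It lies in no exit either, because $a(L)\ge b(L)\ge b(S)$ for all non-empty $L\subseteq S$. Thus $f_S(x)=\tilde f(x)$ and $x\ne x^*$.

Consequently, if none of the $t$ queries is revealing, the algorithm makes the same queries on $f_S$ and misses $x^*$. Conditioning on separation produces the distribution $\mu$ and at most doubles the probability bound. This gives $6t/\beta(S)$. Taking $t=\lfloor\beta(S)/12\rfloor$ shows $\mathrm{BB}_S(\mathcal C)\ge\beta(S)/24$.

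*Upper bound in (b).* For a sufficiently large constant $C$, repeat the following trial independently.

1. Run Global SEMO on $f_S$ for $Ckn$ steps, ending in a point $x$.
2. Query $2^{b(S)}$ points, each obtained from $x$ by setting $D=1^\ell$ and drawing $K$ uniformly.
3. Run Global SEMO for $\lceil Cn\log n\rceil$ steps, starting from a best point seen in this trial.

By Lemma 4 and Markov's inequality, with probability at least $1/2$ the point $x$ has rank at least $8k+6$ or occupies the main room of $v_S$. In the latter case, each query of step 2 lies in the exit of $v_S$ independently with probability $2^{-b(S)}$. So one of them does with probability at least $1-1/e$.

From rank at least $8k+6$, step 3 finds $x^*$ with probability at least $1/2$ by Lemma 2 and Markov's inequality. Each trial therefore succeeds with constant probability, at a cost of $O(kn+2^{b(S)}+n\log n)=O(\beta(S))$ queries. □

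Three choices of parameters show how Theorem 2 strengthens the two findings of [1].

- **Easier and harder.** Take $k=3$ and $\beta\equiv n(3+\log n)$. There is an objective with expected runtime $\Theta(n^3)$ that one added objective brings down to the optimal order $\Theta(n\log n)$. Another added objective makes the runtime exponential with probability $1-2^{-\Omega(n)}$.
- **Repeated reversal.** Let $\beta\equiv n(k+\log n)$, and let $\tau(S)$ be $n(k+\log n)$ for even $|S|$ and $2^{\gamma n}$ for odd $|S|$. In whatever order up to $\gamma n$ objectives are added, each addition switches the runtime between $O(n^2)$ and exponential.
- **All or nothing.** Let $\beta=\tau$ be $n(k+\log n)$ on $[k]$ and $2^{\gamma n}$ on all proper subsets. For $2\le k=O(\log n)$, Global SEMO optimizes all objectives together in expected time $\Theta(n\log n)$. If any one is withheld, every black-box algorithm needs $2^{\Omega(n)}$ queries.

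## 5. COPING WITH TWO NEEDLES

The constant $\gamma$ is small. For two objectives, we now raise the individual hardness to its maximum, at the price of trade-offs and a larger polynomial runtime. As in additive secret sharing, we split a useful function into two masked parts.

For an integer $M\ge1$, a vector $u\in[M]^n$ and a string $z\in\{0,1\}^n$, define

$$g_1(x)=\sum_{j=1}^n(u_j+z_j)\,x_j,\qquad g_2(x)=\sum_{j=1}^n(z_j-1-u_j)\,x_j\qquad\text{for }x\ne z,$$

and $g_1(z)=g_2(z)=(M+1)n+1$. This problem is aligned, with optimum $z$.

THEOREM 3. *For all $u$ and $z$, the expected optimization time of Global SEMO on $(g_1,g_2)$ is $O(Mn^2\log n)$. If $u$ and $z$ are drawn independently and uniformly, every black-box algorithm that sees only $g_1$, or only $g_2$, needs at least $\frac12(2-1/M)^n$ queries in expectation.*

**Proof.** Until $z$ is sampled, the members of $P$ have distinct $g_1$-values in $\{0,\dots,(M+1)n\}$. For $x\ne z$ we have

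$$g_1(x)+g_2(x)=|z|_1-H(x,z).$$

A point that weakly dominates another is therefore at least as close to $z$. Thus the smallest distance $j$ between $P$ and $z$ never grows, and an offspring at a smaller distance is always accepted. A step creates such an offspring with probability at least $j/\bigl(en((M+1)n+1)\bigr)$. Summing the waiting times over $j$ proves the upper bound.

For the lower bound, tell the algorithm all coefficients of the objective it sees. Each coefficient ranges over $M+1$ consecutive integers. The two extreme values have total probability $1/M$ and determine $z_j$. Given any other value, $z_j$ is uniform.

Conditioned on the coefficients, $z$ is therefore uniform on a set of $2^{n-X}$ points, where $X$ is binomial with parameters $n$ and $1/M$. A query other than $z$ returns a value that the algorithm can compute itself. Hence the expected number of queries is at least

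$$\mathrm E\Bigl[\frac{2^{n-X}+1}{2}\Bigr]\ge2^{n-1}\Bigl(1-\frac1{2M}\Bigr)^n.\qquad\square$$

For constant $M\ge2$, the joint runtime satisfies the bound $O(n^2\log n)$ obtained in [1] for two plateaus. The individual difficulty rises from $\Theta(n^3)$ for one algorithm to $\Omega((2-1/M)^n)$ for all black-box algorithms.

For $M=n^2$, the joint runtime is $O(n^4\log n)$, while each objective alone requires $(1-\frac1{2n})2^{n-1}$ queries in expectation. This is optimal including the leading constant, because enumeration in random order needs $(2^n+1)/2$ queries in expectation.

## 6. CONCLUSIONS

For up to $\gamma n$ objectives and runtimes between $n(k+\log n)$ and $2^{\gamma n}$, the expected runtimes of Global SEMO on the subsets of the objectives obey no general relation beyond constant factors. This remains true when the optimum is fixed and no trade-offs exist. Within the same range, the black-box complexities are constrained only by monotonicity and by those runtimes. Any rule that predicts the effect of an additional objective must therefore use further structure of the problem.

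Our problems are artificial, and the analysis is limited to standard bit mutation. We have not determined whether runtimes of order $n\log n$ can be prescribed freely when $k$ grows faster than $\log n$. It also remains open whether Theorem 2(a) extends to runtimes as large as $n^{\Theta(n)}$.
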